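# ROOT-EXPONENTIAL COVERAGE ERROR OF MONOTONE CONFIDENCE INTERVALS FOR QUANTILES

Claude

*Autonomous unpublished manuscript*

Bartlett-corrected smoothed empirical likelihood intervals for a quantile have coverage error $O(n^{-2})$. We ask how small the error can be for a nonrandomized two-sided interval whose endpoints are symmetric, nondecreasing functions of the data. We construct such an interval with error $O\{\exp(-cn^{1/2})\}$, uniformly over densities that lie between two positive constants near the quantile. Conversely, for almost every nominal level and all large $n$, every such interval has worst-case error at least $\exp\{-n^{1/2}(\log n)^4\}$ over that class. If a fixed number of derivatives of the density are also bounded, we obtain the lower bound $\exp\{-n^{5/6}(\log n)^2\}$.

*Key words and phrases.* Bandwidth, Bartlett correction, coverage error, minimax lower bound, monotonicity, quantile, sign test, smoothing.

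## 1. Introduction

The sign-test interval for a quantile is distribution-free, but it can attain only finitely many coverage levels. Chen and Hall (1993) overcame this discreteness by smoothing empirical likelihood with a bandwidth $h$. For smooth densities and suitable $h$ they obtained coverage error $O(n^{-1})$, which a Bartlett correction reduces to $O(n^{-2})$. Smoothing has a cost, however, since it makes coverage depend on the unknown density. The question is how much of that dependence can be corrected away.

Some restriction is needed, because randomization gives exact coverage, and a randomizer can be imitated by using the trailing digits of the data. We require only that the endpoints do not depend on the order of the observations, and that increasing an observation never decreases an endpoint. We call such intervals *monotone*. They include sign-test intervals, their linear interpolations with fixed weights, and smoothed empirical likelihood intervals with a nonnegative kernel and a nonrandom critical value.

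This paper determines the accuracy available to monotone intervals when the density lies between two positive constants near the quantile. For almost every nominal level $\alpha$ and all large $n$,

$$
\exp\{-n^{1/2}(\log n)^4\}\ \le\ \inf_I\,\sup_F\,|P_F(\theta_q\in I)-\alpha|\ \le\ C\exp(-cn^{1/2}). \tag{1.1}
$$

The upper bound holds for every $\alpha$. Thus $n^{-2}$ can be improved beyond every power of $n$, without even assuming that the density is continuous. The lower bound shows that the exponent $\frac12$ cannot be increased.

We also identify the role of the bandwidth. In the setting of (1.1), and for $\log n\le nh\le n^{1/2}$, the best error of a monotone interval that smooths over distance $h$ is $\exp(-nh)$, up to a constant factor in the exponent. Furthermore, for almost every level, bounding any fixed number of derivatives of the density does not permit a worst-case error below $\exp\{-n^{5/6}(\log n)^2\}$.

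Section 2 defines the intervals and distributions under study. Section 3 gives the construction, and Section 4 the lower bounds. Proofs are in Section 5, with two lemmas placed in the Appendix.

As far as we know, $O(n^{-2})$ is the best rate published for a nonrandomized quantile interval of prescribed level. The interpolated intervals of Beran and Hall (1993) and Hutson (1999) have error $O(n^{-1})$. Calibration improves the first to $O(n^{-3/2})$, or to $O(n^{-25/14})$ with a smoothed bootstrap [Ho and Lee (2005a)]. It improves the second to $O\{n^{-3/2}(\log n)^3\}$ [Goldman and Kaplan (2017)]. Ho and Lee (2005b) studied the iterated smoothed bootstrap, and Zieliński and Zieliński (2005) studied exact randomized intervals. Worst-case coverage error has been used as a criterion in other problems by Hall and Jing (1995) and Calonico, Cattaneo and Farrell (2022).

Edgeworth expansions of fixed length cannot resolve errors as small as those in (1.1), and we do not use them. Both of our main arguments rest on averaging over subsamples, as in the theory of unbiased estimation of Halmos (1946) and Hoeffding (1948). The lower bound is related in spirit to the theorem of Bshouty and Tamon (1996), that a monotone Boolean function has most of its Fourier weight on degrees $O(n^{1/2})$, although that theorem is not used.

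## 2. Monotone confidence intervals for quantiles

Fix $0<q<1$ and $0<\alpha<1$, and put $q_*=\min(q,1-q)$. Let $X_1,\dots,X_n$ be independent with distribution function $F$, whose $q$th quantile is $\theta_q$. A *monotone interval* is $I=[L,U]$, where $L\le U$ are Borel functions of the sample, possibly infinite, that are symmetric and nondecreasing in each argument. Neither continuity nor equivariance is required. Write

$$\operatorname{err}(I,F)=|P_F(\theta_q\in I)-\alpha|.$$

To see that smoothed empirical likelihood fits this definition, let $G$ be the integral of a nonnegative kernel. The interval with critical value $c$ is the union of the solution sets of $\sum p_iG\{(\theta-X_i)/h\}=q$, over probability vectors with $\prod(np_i)\ge e^{-c/2}$. Both ends of each solution set are nondecreasing in the data. This covers the explicit Bartlett factor $\beta_0$ that Chen and Hall recommend. We make no such claim for estimated Bartlett factors or for kernels taking negative values.

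Fix constants $0<c_1<c_2$, $c_3>0$ and $0<\rho<q_*/c_2$. Let $\mathcal F_0$ be the class of $F$ that have a density $f$ on $[\theta_q-\rho,\theta_q+\rho]$, with

$$c_1\le f\le c_2\quad\text{on that interval.}$$

For an integer $r\ge1$, let $\mathcal F_r$ be the subclass in which $f$ has $r$ continuous derivatives there, each bounded in absolute value by $c_3$.

Let $M(\theta)=\#\{i:X_i\le\theta\}$. Then $M=M(\theta_q)$ is binomial, with $P(M=k)=b(k)$, where

$$b(t)=\frac{\Gamma(n+1)\,q^t(1-q)^{n-t}}{\Gamma(t+1)\,\Gamma(n-t+1)} .$$

We shall use $b(t)$ for complex $t$ as well. The *sign-test levels* are the numbers $P(k_1\le M<k_2)$, for $0\le k_1\le k_2\le n+1$. Let $\Delta_n(\alpha)$ be the distance from $\alpha$ to the nearest of them. There are at most $(n+2)^2$ levels, so the Borel–Cantelli lemma gives

$$\Delta_n(\alpha)\ge n^{-4}\quad\text{for all large $n$, for almost every }\alpha. \tag{2.1}$$

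Without monotonicity, the lower bound in (1.1) is false. Take an exact randomized sign-test interval, and replace its uniform randomizer by the fractional part of $\rho^{-1}\sum X_i$. Given the signs of the $X_i-\theta_q$, the law of each observation has a component of mass at least $c_1\rho$ that is uniform on an interval of length $\rho$. The error over $\mathcal F_0$ is therefore at most $(1-c_1\rho)^n$.

## 3. Smoothing, correction and coverage accuracy

Let $z=\Phi^{-1}\{(1+\alpha)/2\}$ and $\sigma^2=nq(1-q)$. Put $a_2=nq+z\sigma$, and for large $n$ define $a_1\in(0,a_2)$ by

$$\int_{a_1}^{a_2}b(t)\,dt=\alpha .$$

Stirling's formula gives $a_1=nq-z\sigma+O(1)$. Let $m=\lfloor\varepsilon n^{1/2}\rfloor$, where $\varepsilon>0$ is a small constant.

Given $\theta$, assign the weight $\frac12\{1-(X_i-\theta)/h\}$ to each observation in $(\theta,\theta+h)$, and weight zero to all others. Let $w(\theta)\in[0,\frac12]^m$ list the $m$ largest weights, and write $S(w)=\sum w_i$. Then $M(\theta)+S\{w(\theta)\}$ is a smoothed sign statistic. We use it for the upper endpoint.

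This statistic has an unknown bias, which removes probability at one end of an acceptance region and adds it at the other. The two amounts differ slightly. The binomial probabilities at the two ends are not the same, and neither is the number of observations to the right of $\theta_q$. At the lower endpoint we therefore replace $S$ by a function $A$, chosen to restore the balance.

Write $(x)_j=x(x-1)\cdots(x-j+1)$, put $N=n-\lfloor a_1\rfloor+m$, and define

$$\pi_j(t)=\frac{(n-t)_{m-j}\,(N-n+t)_j}{(N)_m},\qquad u_j(t)=b(t)\pi_j(t),\qquad 0\le j\le m.$$

Suppose that $n-k$ items are drawn without replacement from $N$, of which $m$ are marked. Then $\pi_j(k)$ is the probability that the marked items omitted form a specified set of size $j$. For $J\subseteq\{1,\dots,m\}$, let $w^J$ be $w$ with the coordinates in $J$ replaced by zero.

**LEMMA 3.1.** *There is $\varepsilon=\varepsilon(q,\alpha)>0$ such that, for all large $n$, we have $a_2-a_1\ge m$, and there is a function $A$ with the following properties. It is holomorphic and symmetric on $\Omega=\{w\in\mathbb C^m:\sum|w_i|<2m\}$, real at real points, zero at the origin and bounded in modulus by $3m$. It satisfies*

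$$\sum_J\int_{a_1-A(w^J)}^{a_2-S(w^J)}u_{|J|}(t)\,dt=\alpha\qquad\text{for all }w\in\Omega, \tag{3.1}$$

*and*

$$|\partial A/\partial w_i-1|\le\tfrac12\qquad\text{for all $i$, whenever }\textstyle\sum_j|w_j|<m. \tag{3.2}$$

The proof obtains $A$ as the limit of an explicit contraction, depending only on $n$, $q$ and $\alpha$. Our interval is $I_h=[L,U]$, where

$$L=\inf\big\{\theta:M(\theta)+A(w(\theta))\ge a_1\big\},\qquad U=\sup\big\{\theta:M(\theta)+S(w(\theta))\le a_2\big\}.$$

**THEOREM 3.1.** *There are positive constants $c$, $C$ and $n_0$, depending only on $q,\alpha,c_1,c_2$ and $\rho$, such that the following holds for $n\ge n_0$ and $0<h\le\varepsilon n^{-1/2}/(4c_2)$. The interval $I_h$ is monotone and translation-equivariant, its endpoints satisfy*

$$X_{(\lceil a_1\rceil)}-h\le L\le X_{(\lceil a_1\rceil)},\qquad X_{(\lfloor a_2\rfloor+1)}-h\le U\le X_{(\lfloor a_2\rfloor+1)}, \tag{3.3}$$

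*and*

$$\sup_{F\in\mathcal F_0}\operatorname{err}(I_h,F)\le Ce^{-cnh}. \tag{3.4}$$

The largest permitted $h$ gives the upper bound in (1.1). The choice $h=n^{-1/2}/\log n$ requires no knowledge of $c_1$, $c_2$ or $\rho$, and gives error $O\{\exp(-cn^{1/2}/\log n)\}$. By (3.3), the endpoints are then within $o(n^{-1/2})$ of those of an asymptotically equal-tailed sign-test interval. So this accuracy has no first-order cost in length or position.

The bound (3.4) concerns total coverage, and does not assert such accuracy for either tail separately. Also, (3.1) has $2^m$ terms. The construction shows what is attainable, and we do not propose it as a numerical method.

## 4. Lower bounds

Define

$$\delta_{n,0}=\exp\{-n^{1/2}(\log n)^4\},\qquad \delta_{n,r}=\exp\{-n^{5/6}(\log n)^2\}\quad\text{for }r\ge1 .$$

**THEOREM 4.1.** *Fix $r\ge0$ and $K>0$. For all sufficiently large $n$ such that*

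$$\Delta_n(\alpha)\ge n^{-K}, \tag{4.1}$$

*every monotone interval $I$ satisfies*

$$\sup_{F\in\mathcal F_r}\operatorname{err}(I,F)>\delta_{n,r}. \tag{4.2}$$

*If (4.1) holds for infinitely many $n$, then for every sequence of monotone intervals there is a single $F\in\mathcal F_r$ at which the error exceeds $\delta_{n,r}$ for infinitely many $n$.*

Some condition like (4.1) is unavoidable, since a sign-test interval has error $\Delta_n(\alpha)$, which may be zero. By (2.1), the condition eventually holds for almost every level, and (1.1) follows. The last assertion of the theorem shows that the obstruction persists when $F$ is held fixed, as it is in Chen and Hall's results.

For $r\ge1$ our bounds do not match. They place the optimal exponent between $\frac12$ and $\frac56$, and we do not know its value.

Call an interval *$h$-local* if, for each $\theta$, the event $\theta\in I$ is determined by $M(\theta)$ and the observations in $[\theta-h,\theta+h]$. The interval $I_{h'}$ is $h$-local when $h'\le h$. So is smoothed empirical likelihood with bandwidth $h$, a kernel supported on $[-1,1]$ and a nonrandom critical value.

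**THEOREM 4.2.** *There is a constant $C$, depending only on $q,c_1,c_2$ and $\rho$, such that for all $n$ and all $0<h\le\rho/2$, every $h$-local monotone interval satisfies*

$$\sup_{F\in\mathcal F_0}\operatorname{err}(I,F)\ge\Delta_n(\alpha)^Ce^{-Cnh}.$$

Under (4.1), the exponent in (3.4) is therefore of the best possible order once $nh\ge\log n$. Chen and Hall assume $nh/\log n\to\infty$ in order to justify their Edgeworth expansion. For almost every $\alpha$, Theorems 3.1 and 4.2 show that this same condition is necessary and sufficient for some $h$-local monotone interval to have error over $\mathcal F_0$ smaller than every power of $n^{-1}$.

## 5. Proofs

The letters $c$ and $C$ denote positive constants, not depending on $n$, $h$, $F$ or the interval, whose values may change from line to line. Except in the proof of Theorem 4.2, $n$ is large.

**PROOF OF LEMMA 3.1.** Take $\varepsilon\le1$, small enough that $a_2-a_1\ge m$. The implied constants below do not depend on $\varepsilon$. Let $\mathcal T$ be the complex disc $|t-nq|\le(z+5)n^{1/2}$.

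Since $\Gamma'(t+1)/\Gamma(t+1)=\log t+O(|t|^{-1})$ in the right half-plane, we have $b'/b=O(n^{-1/2})$ on $\mathcal T$. Also $N-n+t=O(n^{1/2})$ on $\mathcal T$, so that $(n-t-i)/(N-i)=1+O(n^{-1/2})$ for $0\le i\le m$. Hence, on $\mathcal T$,

$$|b|\le Cn^{-1/2},\qquad \pi_0=1+O(\varepsilon),\qquad |\pi_j|\le(Cn^{-1/2})^j\quad(j\ge1). \tag{5.1}$$

Moreover $b(a_l-t)/b(a_l)=1+O(\varepsilon)$ for $|t|\le3m$ and $l=1,2$, and $b(a_2)/b(a_1)\to1$. Finally,

$$\sum_{J\ne\emptyset}(Cn^{-1/2})^{|J|}=(1+Cn^{-1/2})^m-1=O(\varepsilon).$$

We may therefore fix $\varepsilon$ so that, for large $n$ and $l=1,2$,

$$\sum_J\ \sup_{|t|\le3m}\left|\frac{u_{|J|}(a_l-t)}{b(a_1)}-1(J=\emptyset)\right|\le\frac1{10}. \tag{5.2}$$

Let $\mathcal A$ be the set of symmetric holomorphic functions on $\Omega$ that are real at real points, vanish at the origin and are bounded by $3m$. It is complete in the supremum norm, and it contains $S$. For $B\in\mathcal A$, put

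$$(E_lB)(w)=\sum_J\int_0^{B(w^J)}\left\{\frac{u_{|J|}(a_l-t)}{b(a_1)}-1(J=\emptyset)\right\}dt .$$

Then $E_l0=0$, and by (5.2) the map $E_l$ has Lipschitz constant at most $\frac1{10}$. So $B\mapsto S+E_2S-E_1B$ is a contraction of $\mathcal A$ into itself. Let $A$ be its fixed point.

We have $|A-S|\le(2m+3m)/10=m/2$ on $\Omega$. Cauchy's estimate, on a disc of radius $m$ in the $i$th coordinate, gives (3.2). Vandermonde's identity gives $\sum_J\pi_{|J|}(t)=1$. The left-hand side of (3.1) therefore equals

$$\int_{a_1}^{a_2}b(t)\,dt+b(a_1)\{(A+E_1A)-(S+E_2S)\}(w)=\alpha.\qquad\square$$

**PROOF OF THEOREM 3.1.** We first check monotonicity. By (3.2), the partial derivatives of $A$ lie in $[\frac12,\frac32]$ on $[0,\frac12]^m$. Fix $\theta$, and increase one observation.

If the observation stays in $(-\infty,\theta]$, then $M(\theta)+A(w(\theta))$ is unchanged. If it stays in $(\theta,\infty)$, none of the ordered weights increases. If it crosses $\theta$, then $M(\theta)$ falls by 1, while at most one entry in the list of weights is replaced, which raises $A$ by at most $\frac34$.

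Thus $M(\theta)+A(w(\theta))$ is a symmetric, nonincreasing function of the differences $X_i-\theta$. The same holds with $S$ in place of $A$. This gives monotonicity and equivariance. Both statistics lie between $M(\theta)$ and $M(\theta+h)$, which gives (3.3). Since $0\le S,A\le m\le a_2-a_1$, we have $L\le U$.

Now put $w=w(\theta_q)$. Almost surely, both statistics are continuous at $\theta_q$. Then $\theta_q\in I_h$ is equivalent to

$$a_1-A(w)\le M\le a_2-S(w), \tag{5.3}$$

unless one of these inequalities is an equality. As $A$ and $S$ are strictly increasing, that exception has probability at most $P(w=0)\le e^{-c_1nh}$. It suffices to find the probability of (5.3).

Only values $M=k\ge a_1-m$ contribute, and for these $n-k\le N$. Draw a population of $N$ independent variables from $F$ conditioned on $(\theta_q,\infty)$. Given $M=k$, the observations to the right of $\theta_q$ are distributed as a random subset of size $n-k$ of this population.

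The conditioned law is a mixture with a component of mass $c_1h/(1-q)$ that is uniform on $(\theta_q,\theta_q+h)$. Let $\ell$ be the number of population members drawn from that component. We have $E\ell\ge c_1nh$, while the expected number of members with positive weight is at most $m/2$. By Chernoff's bounds, except with probability $Ce^{-cnh}$,

$$\ell>\tfrac12c_1nh\quad\text{and at most $m$ members have positive weight.} \tag{5.4}$$

Condition on which members came from the uniform component, and on the values of all the others. Assume (5.4), and write $E'$ for the conditional expectation. Mark $m$ members, including all those with positive weight, and let $v$ be the vector of their weights. Then $\ell$ coordinates of $v$ are independent and uniform on $(0,\frac12)$, and the rest are fixed.

The weight vector of a random subset of size $n-k$ is, up to order, $v^J$, where $J$ is chosen with probability $\pi_{|J|}(k)$. Put $x_J=a_1-A(v^J)$ and $y_J=a_2-S(v^J)$. By (3.1), the probability of (5.3) given the population is $\alpha+\sum_Jr_J$, where

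$$r_J=\sum_{x_J\le k\le y_J}u_{|J|}(k)-\int_{x_J}^{y_J}u_{|J|}(t)\,dt .$$

Put $\gamma_J=(Cn^{-1/2})^{|J|}$, with $C$ as in (5.1). Then $|r_J|\le C\gamma_J$ and $\sum_J\gamma_Je^{|J|}\le C$. So the sets with $|J|>\ell/2$ contribute at most $Ce^{-\ell/2}$ in total.

Fix $J$ with $|J|\le\ell/2$, and write $u=u_{|J|}$. At least $\ell/2$ uniform coordinates remain in $v^J$, so $x_J$ and $y_J$ are almost surely not integers. Poisson summation gives

$$r_J=2\operatorname{Re}\sum_{j\ge1}\int_{x_J}^{y_J}u(t)e^{2\pi ijt}\,dt,$$

where the real part is taken term by term. The partial sums are bounded uniformly in $v$, because the function being summed has uniformly bounded variation. We may therefore take expectations term by term.

Move the path of integration up to height $n^{1/2}$. The $j$th integral becomes

$$e^{2\pi ijx_J}W_j(x_J)-e^{2\pi ijy_J}W_j(y_J)+O\big(\gamma_Je^{-2\pi jn^{1/2}}\big), \tag{5.5}$$

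where

$$W_j(x)=i\int_0^{n^{1/2}}u(x+is)e^{-2\pi js}\,ds .$$

The function $W_j$ is entire. By (5.1), $|W_j(x)|\le C\gamma_J/j$ for complex $x$ within $3m$ of $a_1$ or $a_2$.

The expectation of the first term in (5.5) is an integral of a holomorphic function of the remaining uniform coordinates. In each of them, replace the segment $[0,\frac12]$ by the broken line $\Lambda$ with vertices $0$, $\frac14-\frac{i}{12}$ and $\frac12$. All coordinates still have modulus at most $\frac12$. Integrating (3.2) along the segment from $\operatorname{Re}v^J$ to $v^J$ shows that

$$\operatorname{Im}x_J\ge\tfrac12\sum_{p\notin J}|\operatorname{Im}v_p| .$$

On taking absolute values, each deformed coordinate thus contributes a factor

$$2\int_\Lambda e^{-\pi j|\operatorname{Im}\zeta|}\,|d\zeta|=\frac{\sqrt{10}}3\cdot\frac{1-e^{-\pi j/12}}{\pi j/12}\le\min(0.93,\ 5/j).$$

Using the bound $5/j$ for one coordinate and $0.93$ for the others, we obtain

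$$\big|E'\{e^{2\pi ijx_J}W_j(x_J)\}\big|\le C\gamma_J\,j^{-2}(0.93)^{\ell/2}.$$

The same argument applies to $y_J$. Summing over $j$ and $J$, and using (5.4) and $nh\le Cn^{1/2}$,

$$\Big|E'\sum_Jr_J\Big|\le C\big\{e^{-\ell/2}+(0.93)^{\ell/2}+e^{-n^{1/2}}\big\}\le Ce^{-cnh}.\qquad\square$$

**PROOF OF THEOREM 4.1.** The argument compares two facts about sampling from a finite population that is only slightly larger than the sample. If an interval is very accurate for independent sampling, it remains accurate for most such populations. But a monotone interval can scarcely distinguish the subsamples of a suitable population, except through $M$, and so its coverage there is nearly a sign-test level.

By a change of scale, assume that $c_1<1<c_2$, so that $\rho<q_*$. Put $Q=[-q,1-q]$, $Q_-=(-q,0)$ and $Q_+=(0,1-q)$. Let $\mathcal G$ be the Banach space of real functions on $Q$ that integrate to zero over each of $Q_\pm$, and belong to $L^\infty(Q)$ if $r=0$, or to $C^r(Q)$ if $r\ge1$. Denote its norm by $\|\cdot\|$, and the $L^1$ norm by $\|\cdot\|_1$.

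For some $\eta_0\in(0,1)$, every density $1+g$ with $g\in\mathcal G$ and $\|g\|\le\eta_0$ belongs to $\mathcal F_r$ and has $\theta_q=0$. Write $\delta=\delta_{n,r}$. We prove the following statement, which implies (4.2).

($*$) *Fix $0<\eta\le\eta_0$. For all large $n$ satisfying (4.1), no monotone interval has error at most $\delta$ at every density $1+g$ with $\|g\|\le\eta$.*

Suppose that $[L,U]$ is such an interval. Let $\nu=1$ if $r=0$, and $\nu=2$ otherwise. Define

$$\chi(x)=|x|^\nu(x+q)(1-q-x),\qquad T_s(x)=x+s\chi(x).$$

Choose a constant $\kappa\in(0,1)$ so small that two properties hold for $0\le s\le\kappa$. First, $T_s$ is an increasing bijection of $Q$, with Lipschitz constant at most 2. Second, it transforms each density $1+g$ with $\|g\|\le\kappa$ into a density $1+\tilde g$ with $\|\tilde g\|\le\eta$. Note that $T_s(0)=0$.

Letting $T_s$ act on each coordinate, put

$$\phi_s(x)=1\{L(T_sx)\le0\le U(T_sx)\},\qquad x\in Q^n .$$

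With a large constant $B$ to be chosen later, set

$$R=\lceil B(n\log n)^{1/2}\rceil,\qquad d=\lfloor q_*R\rfloor,\qquad \gamma=\{n^{-1/2}(\log n)^{11/4}\}^{1/(2\nu-1)} .$$

Let $\mu_\pm$ be uniform on the interval obtained by deleting length $\gamma$ from each end of $Q_\pm$. Put $\mu=q\mu_-+(1-q)\mu_+$. To *jitter* a point means to add an independent variable $\xi/n$, where $\xi$ has a fixed $C^\infty$ density supported on $[-1,1]$.

Write the jittered density of $\mu$ as $1+g_*$. For $y$ in the support of $\mu_\pm$, let $g_y$ be the jittered density of the point mass at $y$, minus that of $\mu_\pm$. These functions belong to $\mathcal G$, and

$$\|g_*\|,\ \|g_y\|\le Cn^{r+1},\qquad \|g_y\|_1\le2,\qquad\|g_*\|_1\le C_0\gamma. \tag{5.6}$$

Put $D=\lceil6C_0n\gamma\rceil$. Our choices ensure that

$$d\log n=o(D),\qquad D\log n=o\{\log(1/\delta)\},\qquad D=o(n). \tag{5.7}$$

*Step 1. Low-order derivatives of the coverage are small.* Fix $s\in[0,\kappa]$, and define symmetric multilinear forms on $\mathcal G$ by

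$$\Psi_l(g_1,\dots,g_l)=\int_{Q^n}\{\phi_s(x)-\alpha\}\prod_{i\le l}g_i(x_i)\,dx .$$

They satisfy $|\Psi_l|\le\prod\|g_i\|_1$.

If $\|g\|\le\kappa/n$, the polynomial $\sum_l\binom nl\Psi_l(g,\dots,g)\zeta^l$ has coefficients bounded by 1. For $-1\le\zeta\le1$ it is the mean of $\phi_s-\alpha$ under the density $1+\zeta g$, and so is bounded by $\delta$. Lemma A.1 gives $|\Psi_l(g,\dots,g)|\le2\cdot9^{2D}\delta^{1/2}$ for $l\le2D$. By homogeneity and polarization,

$$|\Psi_l(g_1,\dots,g_l)|\le n^{CD}\delta^{1/2}\qquad\text{if }l\le2D\text{ and all }\|g_i\|\le Cn^{r+1}. \tag{5.8}$$

For $l\le d$ and points $y_1,\dots,y_l$ in the support of $\mu$, consider

$$
\begin{aligned}
\Theta(y_1,\dots,y_l)&=\int_{Q^n}\{\phi_s(x)-\alpha\}\prod_{i\le l}g_{y_i}(x_i)\prod_{i>l}\{1+g_*(x_i)\}\,dx\\
&=\sum_{j=0}^{n-l}\binom{n-l}j\Psi_{l+j}(g_{y_1},\dots,g_{y_l},g_*,\dots,g_*).
\end{aligned}
$$

Apply (5.8) to the terms with $j\le D$. By (5.6), a term with $j>D$ has modulus at most $2^d(eC_0n\gamma/j)^j\le2^{d-j}$. In view of (5.7),

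$$|\Theta(y_1,\dots,y_l)|\le n^{CD}\delta^{1/2}+2^{d-D}\le2^{-D/2}. \tag{5.9}$$

*Step 2. Coverage in a finite population.* Put $N_-=\lceil nq\rceil+2R$ and $N_+=\lceil n(1-q)\rceil+2R$. The population consists of independent variables $Y_1,\dots,Y_{N_-}$ with law $\mu_-$ and $Z_1,\dots,Z_{N_+}$ with law $\mu_+$.

Let $\mathcal K=\{k:|k-nq|\le R\}$. For $k\in\mathcal K$, form $\tilde x^k$ by sampling $k$ of the $Y$'s and $n-k$ of the $Z$'s without replacement, and jittering them. Define

$$V_k=E\{\phi_s(\tilde x^k)\mid Y,Z\}-\alpha,\qquad V=\sum_{k\in\mathcal K}b(k)V_k .$$

We claim that, if $B$ is large enough, then for every $s\in[0,\kappa]$,

$$(EV^2)^{1/2}\le n^{-K-1}. \tag{5.10}$$

Let $\bar\phi(x)$ be the mean of $\phi_s-\alpha$ when the coordinates of $x$ are jittered. Then $V_k$ is a two-sample $U$-statistic with kernel $\bar\phi$, and $|\bar\phi|\le1$. For every $0\le k\le n$, and $i\le k$, $j\le n-k$, define the canonical kernel

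$$\psi_{kij}(y_1,\dots,y_i;z_1,\dots,z_j)=\int\bar\phi\ d\Big\{\prod_{p\le i}(\delta_{y_p}-\mu_-)\prod_{p\le j}(\delta_{z_p}-\mu_+)\ \mu_-^{k-i}\mu_+^{n-k-j}\Big\},$$

where $\delta_y$ is a point mass. Set $\psi_{kij}=0$ for other $i,j$. Put

$$c_{kij}=\binom ki\binom{n-k}j,\qquad c_{ij}=\binom{N_-}i\binom{N_+}j .$$

We use Hoeffding's decomposition in the following form [see Lee (1990), Section 2.2]. Let $\langle\psi\rangle$ be the average of a canonical kernel of degree $(i,j)$ over all choices of $i$ of the $Y$'s and $j$ of the $Z$'s. Averages of different degrees are orthogonal, and

$$V_k=\sum_{i,j}c_{kij}\langle\psi_{kij}\rangle,\qquad E\langle\psi\rangle^2=\frac{\|\psi\|_2^2}{c_{ij}},\qquad\sum_{i,j}c_{kij}\|\psi_{kij}\|_2^2\le1 .$$

Here $\|\cdot\|_2$ refers to $\mu_-^i\times\mu_+^j$, and the last inequality holds for every $0\le k\le n$.

For $k\in\mathcal K$,

$$c_{kij}/c_{ij}\le(k/N_-)^i\{(n-k)/N_+\}^j\le(1-R/n)^{i+j}.$$

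The part of $V$ with $i+j>d$ therefore has $L^2$ norm at most $e^{-Rd/(2n)}$.

Now let $l=i+j\le d$. Expanding the product measure $\mu^{n-l}$ in the definition of $\Theta$ gives

$$\sum_{k=0}^nb(k)c_{kij}\psi_{kij}=\frac{n!\,q^i(1-q)^j}{i!\,j!\,(n-l)!}\,\Theta(y_1,\dots,y_i,z_1,\dots,z_j).$$

By (5.7) and (5.9), this has modulus at most $n^d2^{-D/2}\le2^{-D/3}$. So the component of $V$ of degree $(i,j)$ has $L^2$ norm at most

$$2^{-D/3}+\sum_{k\notin\mathcal K}b(k)(c_{kij}/c_{ij})^{1/2}.$$

Since $i+j\le q_*R$, for $k\notin\mathcal K$ we have

$$\frac{c_{kij}}{c_{ij}}\le\Big(\frac k{nq}\Big)^i\Big\{\frac{n-k}{n(1-q)}\Big\}^j\le e^{R|k-nq|/n}\le e^{(k-nq)^2/n}.$$

Hoeffding's inequality gives $b(k)\le e^{-2(k-nq)^2/n}$. Altogether,

$$(EV^2)^{1/2}\le e^{-Rd/(2n)}+(d+1)^2\big\{2^{-D/3}+(n+1)e^{-R^2/n}\big\}.$$

This proves (5.10) for large $B$. We fix such a $B$, large enough also that

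$$\sum_{k\notin\mathcal K}b(k)\le n^{-K-1}. \tag{5.11}$$

*Step 3. For some $s$, the coverage is nearly a sign-test level.* For $k\in\mathcal K$, put $x^k=(Y_1,\dots,Y_k,Z_1,\dots,Z_{n-k})$. Consider the indicators

$$1\{L(T_sx^k)\le0\},\qquad1\{U(T_sx^k)\ge0\},\qquad k\in\mathcal K .$$

There are at most $6R$ of them. Each is monotone in $s$, because $\chi\ge0$.

Put $H=24R+1$ and $s_t=t\kappa/H$. Call $t\in\{1,\dots,24R\}$ *good* if none of the indicators differs between $s_{t-1}$ and $s_{t+1}$. Each indicator rules out at most two values of $t$. For every population, therefore, at least half of the values are good. Hence some nonrandom $t$ is good on an event $\mathcal E$, determined by the population, with $P(\mathcal E)\ge\frac12$. From now on take $s=s_t$.

By Lemma A.2, for each $k\in\mathcal K$ the order statistics of $x^k$ and $\tilde x^k$ satisfy

$$|\tilde x^k_{(i)}-x^k_{(i)}|\le\frac{\kappa}{2H}\,\chi(x^k_{(i)}),\qquad1\le i\le n, \tag{5.12}$$

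except with probability $n^{-K-1}$. Since $T_s$ has Lipschitz constant at most 2, (5.12) implies

$$T_{s_{t-1}}(x^k_{(i)})\le T_s(\tilde x^k_{(i)})\le T_{s_{t+1}}(x^k_{(i)}),\qquad 1\le i\le n.$$

On $\mathcal E$, symmetry and monotonicity then force $\phi_s(\tilde x^k)=\phi_s(x^k)$. Writing $V^*=\sum_{k\in\mathcal K}b(k)\{\phi_s(x^k)-\alpha\}$, we conclude that

$$E\{1_{\mathcal E}\,|V-V^*|\}\le n^{-K-1}.$$

Passing from $x^k$ to $x^{k+1}$ replaces a positive observation by a negative one. Thus $L(T_sx^k)$ and $U(T_sx^k)$ are nonincreasing in $k$, and the $k\in\mathcal K$ with $\phi_s(x^k)=1$ are consecutive integers. It follows that $\sum_{k\in\mathcal K}b(k)\phi_s(x^k)$ is a sign-test level. By (4.1) and (5.11), $|V^*|\ge n^{-K}-n^{-K-1}$. Therefore

$$E|V|\ge\tfrac12(n^{-K}-n^{-K-1})-n^{-K-1}.$$

This contradicts (5.10), and proves ($*$).

*Step 4. A fixed distribution.* Given a sequence of monotone intervals, let $\mathcal B_j$ be the set of $g\in\mathcal G$ with $\|g\|\le\eta_0$ such that the error at $1+g$ is at most $\delta_{n,r}$ for all $n\ge j$. Each $\mathcal B_j$ is closed.

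Suppose that $\mathcal B_j$ contains a ball about $g_0$. The function $G(x)=\int_0^x(1+g_0)$ is an increasing bijection of $Q$ that fixes zero; extend it by the identity outside $Q$. The map $G^{-1}$ transforms the density $1+g$ into $(1+g\circ G)(1+g_0)$, which is within $C\|g\|$ of $1+g_0$. Applying $G^{-1}$ to the data before computing the intervals therefore gives monotone intervals that violate ($*$) for some small $\eta$.

So each $\mathcal B_j$ is nowhere dense. By Baire's theorem, some $g$ with $\|g\|\le\eta_0$ belongs to none of them. $\square$

**PROOF OF THEOREM 4.2.** Rescale as in the preceding proof, with $r=0$. This changes $h$ by a constant factor, and gives $h<q_*/2$. Let $1+g$ be the density on $Q$ that vanishes on $[-h,h]$ and is constant on each of the two remaining intervals, with masses $q$ and $1-q$. Then $|g|\le1$ and $\|g\|_1=4h$. Put

$$p(\zeta)=\int_{Q^n}\big[1\{0\in I(x)\}-\alpha\big]\prod_{i=1}^n\{1+\zeta g(x_i)\}\,dx .$$

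We have $|p|\le e^{8nh}$ on the complex disc $|\zeta|\le2$. Also $|p|\le\delta$ on $[0,\eta_0]$, where $\delta$ now denotes the worst-case error over $\mathcal F_0$.

Let $\lambda\in(0,1)$ be the harmonic measure of $[0,\eta_0]$, seen from the point 1, in the disc slit along that segment. The two-constants theorem [Ransford (1995), Section 4.3] gives

$$|p(1)|\le\delta^\lambda(e^{8nh})^{1-\lambda}.$$

Under the density $1+g$, no observation lies in $[-h,h]$, so coverage is determined by $M$. By monotonicity, the values of $M$ that give coverage are consecutive. Thus $|p(1)|\ge\Delta_n(\alpha)$, and the result follows. $\square$

## APPENDIX

**Two auxiliary estimates.** Both lemmas were used in the proof of Theorem 4.1.

**LEMMA A.1.** *Let $p(\zeta)=\sum p_l\zeta^l$ be a polynomial with all $|p_l|\le1$. Suppose that $|p|\le\delta$ on $[-1,1]$, where $0<\delta\le4^{-j}$ for an integer $j\ge1$. Then $|p_l|\le2\cdot9^j\delta^{1/2}$ for $l\le j$.*

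**PROOF.** Put $a=\delta^{1/(2j)}\le\frac12$. On $[-a,a]$, the terms of degree greater than $2j$ sum to at most $a^{2j+1}/(1-a)\le\delta$ in modulus. The truncation of $p$ at degree $2j$ is therefore bounded there by $2\delta$.

Bernstein's lemma [Ransford (1995), Section 5.5] implies that a polynomial of degree at most $2j$, bounded by 1 on $[-1,1]$, is bounded by $(1+\sqrt2)^{2j}\le9^j$ on the unit circle. Cauchy's estimate now gives $|p_l|a^l\le2\cdot9^j\delta$. For $l\le j$ we have $a^l\ge\delta^{1/2}$. $\square$

**LEMMA A.2.** *For all large $n$ and each $k\in\mathcal K$, (5.12) holds with probability at least $1-n^{-K-1}$.*

**PROOF.** We treat the negative observations; the argument for the positive ones is the same. Condition on the indices selected for $\tilde x^k$. Let $C_1(x)$ count the members of $Y_1,\dots,Y_k$ that are at most $x$. Let $C_2(x)$ be the corresponding count for the selected $Y$'s, before jittering. For $x$ in the support of $\mu_-$, let $\omega(x)\ge\gamma$ be the distance from $x$ to the nearer end of $Q_-$.

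After their common members are removed, the two samples have equal sizes, at most $3R+1$. So $C_1(x)-C_2(x)$ is a difference of two binomial variables with the same mean, each with variance at most $CR\omega(x)$. Note that $R\omega(x)\ge\log n$.

Apply Bernstein's inequality on a grid of mesh at most $1/n$, and use monotonicity of the binomial counts between grid points. Except with probability $n^{-K-2}$, this gives

$$|C_1(x)-C_2(x)|\le C\{R\,\omega(x)\log n\}^{1/2}\qquad\text{for all }x\text{ in the support}. \tag{A.1}$$

Chernoff's bound on the same grid gives a second property, again except with probability $n^{-K-2}$. Every subinterval of the support, of length $\tau\ge C(\log n)/n$, contains at least $cn\tau$ selected $Y$'s.

Put $\tau(x)=\kappa\chi(x)/(4H)$. Since $\chi(x)\ge c\,\omega(x)^\nu$,

$$\frac{n\tau(x)}{\{R\,\omega(x)\log n\}^{1/2}}\ge c\left(\frac{n^2\gamma^{2\nu-1}}{R^3\log n}\right)^{1/2}\ge c(\log n)^{1/8}\to\infty .$$

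In particular, $n\tau(x)/\log n\to\infty$ uniformly in $x$. Each subinterval of length $\tau(x)$ thus contains more selected points than the bound in (A.1).

Take $x=x^k_{(i)}$ with $i\le k$, so that $C_1(x)=i$. It follows that

$$C_2\{x-\tau(x)\}<i\le C_2\{x+\tau(x)\}.$$

Each inequality is automatic if its argument lies outside the support. Hence the $i$th smallest selected $Y$ is within $\tau(x)$ of $x$. Jittering moves each order statistic by at most $1/n\le\tau(x)$, which gives (5.12). The exceptional probabilities for the two sides total at most $4n^{-K-2}\le n^{-K-1}$. $\square$
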